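\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\mle}{\hat{\boldsymbol{\beta}}}
\newcommand{\map}{\tilde{\boldsymbol{\beta}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\large\textbf{A Note on the Posterior Mode under a Scale Mixture Nonlocal Prior}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short deterministic proof of the theorem of Bian and Wu that the
spiMOM posterior mode lies within order $(r\lambda/n)^{1/3}$ of the maximum
likelihood estimator. The proof moves one coordinate of the mode, and it yields
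a finite sample bound for every model size and all hyperparameters. If these
vary with $n$, the theorem is false without a growth condition. For bounded $r$
we prove it under the exact condition.
\end{abstract}

\section{Introduction}
This note concerns Bayesian estimation in sparse generalized linear models.
Given an $n\times p$ design $\X$ with rows $\mathbf{x}_i^T$, the responses
$y_1,\dots,y_n$ are independent with densities
\[
c(y_i)\exp\{y_i\theta_i-b(\theta_i)\},\qquad \theta_i=\mathbf{x}_i^T\bb .
\]
The true coefficient vector $\bb_0$ has support $\J_0$, and only submodels
$\J\subset\{1,\dots,p\}$ of size at most $q$ are considered. \citet{BW} work in
the regime
\begin{itemize}
\item[(A1)] $\log p=O(n^{\omega})$, where $0<\omega\le 1/3$;
\item[(A2)] $q\log p=O(n^{\psi})$, where $0\le\psi<(1-\omega)/3$.
\end{itemize}

Nonlocal priors, whose densities vanish when a coefficient is zero, are due to
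\citet{JR10,JR12}. \citet{BW} mixed the product inverse moment prior over its
scale and obtained a prior with hyperparameters $r,\lambda>0$, called spiMOM.
Their main result, Theorem~1 of that paper, places the posterior mode within
order $(r\lambda/n)^{1/3}$ of the maximum likelihood estimator (MLE). It has two
close predecessors. \citet[Proposition~3]{RT} located the modes under three
other nonlocal priors, for models of fixed size or with orthogonal design.
\citet[Proposition~5]{SBJ} gave the cube root rate for least squares with the
reciprocal lasso penalty, which is the negative log density of spiMOM without
its logarithmic term. Later work on hierarchical nonlocal priors
\citep{CKG,CL} addresses selection consistency, and we know of no second proof
of the theorem.

The argument of \citet{BW} starts from a convergence rate for the MLE. It then
replaces the posterior score equation by scalar equations, and follows a global
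and a local mode through three regimes of signal strength. We need none of these
steps. We observe that the score of the likelihood must be small at the mode,
since otherwise moving one coordinate would increase the posterior density, and
that a point with a small score is close to the MLE. The complete proof is in
Sections~\ref{S:lemma} and~\ref{S:thm}. Section~\ref{S:prop} is not part of it,
and serves only to show that our growth conditions cannot be dropped.

\section{Main Results}
\subsection{Set up and notation}
Take a submodel $\J$ of size $k\le q$. Let $\ell$ be its log-likelihood on
$\mathbb{R}^k$, let $\Sc=\nabla\ell$ and $\He=-\nabla^2\ell$, and let $\mle$ be
the MLE. The spiMOM density is proportional to $\exp\{-\sum_j g(\beta_j)\}$,
where
\[
g(t)=R\log|t|+\frac{a}{|t|},\qquad R=r+1,\qquad a=2\sqrt{\lambda},
\]
and $g(0)=\infty$. As in \citet{BW}, the posterior mode is the global one. Thus
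$\map$ denotes any maximizer of $\ell(\bb)-\sum_j g(\beta_j)$. Put
$\rho_n=(r\lambda/n)^{1/3}$. The conclusion of their theorem is that
\begin{equation}\label{claim}
P\bigl(\|\map-\mle\|_\infty>\epsilon_n\bigr)\to0
\quad\text{whenever}\quad \epsilon_n/\rho_n\to\infty .
\end{equation}
Besides (A1) and (A2), they make the following assumptions for submodels of size
at most $q$, with positive constants $c_L,c_U,c_D,m$.
\begin{itemize}
\item[(B1)] The eigenvalues of $n^{-1}\He(\bb)$ lie in $[c_L,c_U]$ for every
$\bb\in\mathbb{R}^k$.
\item[(B2)] The map $n^{-1}\He$ is $c_D$-Lipschitz from the Euclidean norm to
the spectral norm.
\item[(C1)] The terms $x_{ij}\{y_i-b'(\mathbf{x}_i^T\bb_0)\}$ are of order one.
\item[(C2)] $\min_{j\in\J_0}\beta_{0j}=O(n^{-m})$.
\end{itemize}
Our proof uses only (B1). This makes $\ell$ strongly concave, so $\mle$ exists
and $\ell$ is bounded above. Since $g$ is bounded below and tends to infinity at
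$0$ and at $\pm\infty$, a mode $\map$ also exists, and its coordinates are
nonzero.

\subsection{A score bound and asymptotic results}
Write $\log_+x=\max(\log x,0)$, and for $\delta>0$ define
\[
K(\delta)=\frac{a}{n\delta^3}+\frac{R}{n\delta^2}\log_+\frac{3R\delta}{a}.
\]
The second term is zero for $\delta\le a/(3R)$. It is included so that rapidly
growing $r$ is covered as well.

\begin{lemma}\label{L}
Under \textnormal{(B1)}, for every $\delta>0$,
\[
\|\Sc(\map)\|_\infty\le n\delta\bigl\{\tfrac32c_U+K(\delta)\bigr\}.
\]
\end{lemma}

\textbf{Remark 1.} The idea of bounding the score at a global optimum by
perturbing one coordinate comes from nonconvex penalized least squares; see
\citet{ZZ}, who treat subadditive penalties. Our $g$ is not subadditive, and a
step of any prescribed length may land on its pole. We get around this by trying
two step lengths, one of which must stay clear of the pole.

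\begin{theorem}\label{T}
Under \textnormal{(B1)}, for all $n,k,r,\lambda$, all data and every $\delta>0$,
\begin{equation}\label{bound}
\|\map-\mle\|_\infty\le\|\map-\mle\|_2\le
\frac{\tfrac32c_U+K(\delta)}{c_L}\,\sqrt{k}\,\delta .
\end{equation}
If $K(\rho_n/\sqrt{k})$ is bounded, then \eqref{claim} holds, and the
probability in it is zero for all large $n$. This is the case when
$k,r,\lambda$ are fixed, and more generally when
\begin{itemize}
\item[\textnormal{(a)}] $r$ is bounded and $k^3=O(r^2\lambda)$; or
\item[\textnormal{(b)}] $k$ is bounded, $r$ and $\lambda$ are bounded away from
zero, and $r=O(n/\log^3n)$.
\end{itemize}
\end{theorem}

\textbf{Remark 2.} The bound holds simultaneously for all submodels, including
those that do not contain $\J_0$. It also improves the rate. Once
$4\lambda n\ge27(r+1)^3$, the choice $\delta=(a/n)^{1/3}$ gives $K(\delta)=1$,
and so
\[
\|\map-\mle\|_2\le\frac{3c_U+2}{2c_L}\,\sqrt{k}\,
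\Bigl(\frac{2\sqrt\lambda}{n}\Bigr)^{1/3}.
\]
Here $r$ has disappeared and $\lambda$ has become $\sqrt\lambda$.

\medskip
The theorem of \citet{BW} is stated for a given submodel, with no condition
relating $k$, $r$ and $\lambda$. If it is read as allowing them to vary freely
with $n$, it is false, as we show next.

\begin{proposition}\label{P}
Let $k,r,\lambda$ be sequences with $2\le k=O(n^{\kappa})$ for some
$\kappa<1/3$. Suppose that $r$ is bounded and $k^3/(r^2\lambda)$ is unbounded,
or that $\lambda$ is fixed and $r\log^3n/n$ is unbounded. Then \eqref{claim}
fails in a Gaussian linear model with $p=q=k$ that satisfies \textnormal{(A1),
(A2), (B1), (B2), (C1)} and \textnormal{(C2)}.
\end{proposition}

\textbf{Remark 3.} For bounded $r$, and in particular for the fixed $r$ that
\citet{BW} recommend, the condition $k^3=O(r^2\lambda)$ is therefore necessary
and sufficient for their assumptions to imply \eqref{claim}. For fixed $k$ and
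$\lambda$, the range of $r$ in (b) is also exact. In Proposition~\ref{P} we read
(C1) as boundedness in probability, because an almost sure bound is incompatible
with (B1). Indeed, it would make the responses bounded, and with them $b'$ and
$\Sc$, whereas (B1) forces $\Sc$ to be unbounded on $\mathbb{R}^k$.

\section{Proofs}
\subsection{Proof of Lemma \ref{L}}\label{S:lemma}
Fix $j$, and put $t=\tilde\beta_j$ and $s=\Sc_j(\map)$. We may assume $s\ne0$.
The points $t+\delta\sgn s$ and $t+3\delta\sgn s$ are $2\delta$ apart, so one of
them, say $u$, satisfies $|u|\ge\delta$. Let $h=|u-t|\in\{\delta,3\delta\}$.
By Taylor's theorem and (B1), replacing $t$ by $u$ changes $\ell$ by at least
$|s|h-c_Unh^2/2$. It cannot increase the posterior density, so
\[
|s|h-\tfrac12c_Unh^2\le g(u)-g(t)
=R\log\frac{|u|}{|t|}-\frac{a}{|t|}+\frac{a}{|u|}.
\]
With $M=\max(1,3R\delta/a)$ we have
\[
\frac{|u|}{|t|}\le1+\frac{3\delta}{|t|}
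\le M\Bigl(1+\frac{a}{R|t|}\Bigr)\le M\exp\Bigl(\frac{a}{R|t|}\Bigr).
\]
Hence $|s|h-\tfrac12c_Unh^2\le R\log M+a/\delta=n\delta^2K(\delta)$. Divide by
$h$ and use $\delta\le h\le3\delta$. \qed

\subsection{Proof of Theorem \ref{T}}\label{S:thm}
Since $\Sc(\mle)=0$, we have $\Sc(\map)=-\bar{\He}(\map-\mle)$, where
$\bar{\He}$ is the average of $\He$ over the segment from $\mle$ to $\map$. By
(B1) the eigenvalues of $\bar{\He}$ are at least $c_Ln$. Therefore
\[
c_Ln\,\|\map-\mle\|_2\le\|\Sc(\map)\|_2\le\sqrt{k}\,\|\Sc(\map)\|_\infty ,
\]
and Lemma~\ref{L} gives \eqref{bound}. Now take $\delta=\rho_n/\sqrt{k}$. If
$K(\delta)$ is bounded, the right side of \eqref{bound} is a nonrandom
$O(\rho_n)$, so it is eventually below $\epsilon_n$.

It remains to substitute this $\delta$ into $K$:
\[
K(\delta)=2\Bigl(\frac{k^3}{r^2\lambda}\Bigr)^{1/2}
+\frac{kR}{n^{1/3}(r\lambda)^{2/3}}
\log_+\frac{3Rr^{1/3}}{2k^{1/2}\lambda^{1/6}n^{1/3}} .
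\]
Under either (a) or (b), the first term is bounded and $\lambda$ is bounded away
from zero. The second term is eventually zero under (a), and it is
$O\{(r/n)^{1/3}\log n\}=O(1)$ under (b). \qed

\subsection{Proof of Proposition \ref{P}}\label{S:prop}
It suffices to make $\|\map-\mle\|_\infty/\rho_n\to\infty$ in probability along
a subsequence, so we may assume that one of the three cases below holds. In each
case the errors are standard normal, $\J=\{1,\dots,k\}$,
$\beta_{01}=n^{-1/4}$, and the other true coefficients are zero unless stated
otherwise. The entries of $\X$ will be uniformly bounded, and the constant matrix
$n^{-1}\He=n^{-1}\X^T\X$ will have its eigenvalues in $[1/2,3/2]$. All six
assumptions then hold, with $\kappa<\psi<1/3$ and $\omega$ small. Orthogonal
columns with bounded entries are supplied by the vectors
$\bigl(\sqrt2\cos\{\pi j(i-\frac12)/N\}\bigr)_{i\le N}$, $1\le j<N$, which have
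squared norm $N$.

\medskip
\noindent\textbf{Case I: $r$ is bounded, $\inf r^2\lambda>0$ and
$k^3/(r^2\lambda)\to\infty$.}\\
Here $k\to\infty$ and $\inf\lambda>0$. Let $d$ be the largest power of $4$ not
exceeding $k-2$, and let $\W$ be the $d\times d$ Kronecker power of
$\one_4\one_4^T-2\I_4$. Its entries are $\pm1$, and it satisfies $\W^T\W=d\I$
and $\W^T\one=\sqrt d\,\one$. To form the first $d+2$ columns of $\X$, stack
$L=\lfloor n/(8d)\rfloor$ copies of
\[
\sqrt{\frac{n}{4dL}}
\begin{pmatrix}
\one&-\one&\W\\ -\one&-\one&\W\\ \mathbf{0}&-\one&\W\\ \mathbf{0}&\one&\W
\end{pmatrix}
\]
and fill the remaining rows, of which there are at least $n/2$, with zeros. Take
any further columns to be supported on those rows and mutually orthogonal, with
bounded entries and squared norm $n$. The eigenvalues of $n^{-1}\X^T\X$ are then
$1/2$, $1$ and $3/2$. Call the coefficients of columns $2,\dots,d+2$
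respectively $w,v_1,\dots,v_d$. The part of $\ell$ that involves them is
\[
z_0w+\sum_{j=1}^d z_jv_j-\frac n2\Bigl(w^2+\sum_{j=1}^d v_j^2\Bigr)
+\frac{nw}{2\sqrt d}\sum_{j=1}^d v_j ,
\]
where each of $z_0,\dots,z_d$ is $N(0,n)$.

Put $\delta=(a/n)^{1/3}$. For large $n$ we have $3R\delta\le a$, so
Lemma~\ref{L} gives $\|\Sc(\map)\|_\infty\le4n\delta$. By stationarity, each
coordinate $t$ of $\map$ has $|g'(t)|\le4n\delta$. This forces $|t|>\delta/3$,
since otherwise $|g'(t)|=(a-R|t|)/t^2\ge8a/\delta^2=8n\delta$.

The number $n\delta/(6\sqrt d)$ is at least a constant times $n^{2/3-\kappa/2}$,
and $2/3-\kappa/2>1/2$. With probability tending to one it therefore exceeds
every $|z_j|$. On this event every $\tilde v_j$ has the sign of $\tilde w$.
Otherwise, changing the sign of $\tilde v_j$ would preserve the prior density
and raise $\ell$ by at least
$2|\tilde v_j|\{n|\tilde w|/(2\sqrt d)-|z_j|\}>0$. The score bound in the
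coordinate $w$ reads
\[
\Bigl|z_0-n\tilde w+\frac{n}{2\sqrt d}\sum_{j=1}^d\tilde v_j\Bigr|\le4n\delta ,
\]
and so $|\tilde w|\ge(\sqrt d/6-5)\delta$. Meanwhile
$\hat w=O_p(n^{-1/2})=o_p(\delta)$. Since $\sqrt d\,\delta/\rho_n$ is of order
$\{k^3/(r^2\lambda)\}^{1/6}\to\infty$, this case is complete.

\medskip
\noindent\textbf{Case II: $r$ is bounded and $r^2\lambda\to0$.}\\
Take $\X^T\X=n\I$, so that $\tilde\beta_2$ minimizes
$F(t)=n(t-\hat\beta_2)^2/2+g(t)$. Put
\[
\alpha=a\sqrt n,\quad Z=\sqrt n\,|\hat\beta_2|,\quad
T=\sqrt n\,|\tilde\beta_2|,\quad D=\sqrt n\,|\tilde\beta_2-\hat\beta_2| .
\]
The variable $Z$ is half-normal. Stationarity gives $|\alpha-RT|=DT^2$, and
$|T-Z|\le D$. Hence
\[
|\alpha-RZ|\le RD+D(Z+D)^2 .
\]
Fix $C>0$. Since $(\sqrt n\rho_n)^3=r\sqrt\lambda\,\alpha/2=o(\alpha)$, the
event $D\le C\sqrt n\rho_n$ implies
\[
\frac{|\alpha-RZ|}{1+\alpha}\le\eta_n(1+Z)^2
\]
for some nonrandom $\eta_n\to0$. Pass to a subsequence on which $R$ converges
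and $\alpha$ converges in $[0,\infty]$. The left side then converges in law to
an almost surely positive limit, and the right side tends to zero in
probability. Thus $P(|\tilde\beta_2-\hat\beta_2|\le C\rho_n)\to0$ for every $C$.

\medskip
\noindent\textbf{Case III: $\lambda$ is fixed and $r\log^3n/n\to\infty$.}\\
Keep $\X$ and $F$ as in Case II, but set $\beta_{02}=\mu=\sqrt{R\log R/n}$. We
have $\log R\ge\{1-o(1)\}\log n$. It follows that $\mu\ge2/\log n$ eventually,
that $\hat\beta_2/\mu\to1$ in probability, and that
$(\mu/\rho_n)^6\ge R\log^3R/(n\lambda^2)\to\infty$. Now
\[
F(1/R)=-\{\tfrac12+o_p(1)\}R\log R,
\]
whereas $|t|\ge\mu/2$ implies $F(t)\ge R\log(\mu/2)\ge-R\log\log n$. Since
$\log\log n=o(\log R)$, with probability tending to one we have
$|\tilde\beta_2|<\mu/2$ and $|\tilde\beta_2-\hat\beta_2|\ge\mu/3$. \qed

\section{Conclusion}
The closeness of the spiMOM posterior mode to the MLE is a deterministic
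consequence of the curvature bounds (B1). The upper bound makes the score small
at the mode, and the lower bound turns this into a distance. The cube root comes
from balancing the cost $n\delta^2$ of a step in the likelihood against its cost
$\sqrt\lambda/\delta$ in the prior. The accuracy of the MLE, the size of the true
coefficients and the orthant of the mode play no role.

\end{document}
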